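\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\setlist{nosep,leftmargin=3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rn}{\mathbb{R}^n}
\newcommand{\lam}{\lambda}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\head}[1]{\par\vspace*{1em}\noindent\textbf{#1}.}

\begin{document}
\title{A short proof of last-iterate privacy for cyclic DP-SGD\\ on nonconvex composite losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differentially-private stochastic gradient descent (DP-SGD) is often run over the data in a fixed order, and only its final model is published. Kong and Ribero bounded the R\'enyi differential privacy (RDP) of this model for smooth, weakly-convex losses with a convex regularizer. Their proof follows two runs forward in time using optimal transport, and then optimizes a sequence of shifts. The simplest alternatives replace the transport by an auxiliary process, but still optimize the shifts.

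We prove their general theorem from just the ordinary RDP composition rule and the formula for the Gaussian mechanism. The argument runs backward from the output and tracks one number, an effective variance, which each iteration changes from $v$ to $\sigma^2+v/L^2$. It also halves the bound for unclipped gradients and allows any stepsize. Separately, we show that their companion bound for bounded domains is false in two boundary cases, and we prove it in all other cases.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can reveal about one input record. DP-SGD \cite{ACGM16} achieves it by clipping per-example gradients and perturbing each update with Gaussian noise. The usual accounting charges for every use of a record, as if all iterates were published. When only the last iterate is published, the noise added between two uses of a record also helps to hide it. This effect is called privacy amplification by iteration (PABI) \cite{FMTT18}.

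Kong and Ribero \cite{KR24} quantified PABI for cyclic batches and nonconvex composite losses. We give a short proof of their main result, \cite[Theorem 2.3]{KR24}. The proof:
\begin{itemize}
\item[(i)] uses no shifted divergence, Wasserstein distance, or auxiliary process;
\item[(ii)] has no sequence of shifts to choose, check, or optimize;
\item[(iii)] gives both bounds of that theorem, with smaller constants and under weaker hypotheses.
\end{itemize}

\subsection{Background}

This subsection fixes the setting, which is that of \cite{KR24}, and states the standard facts we use.

\head{Problem of interest} The training objective is
\[
\min_{x\in\rn}\ \frac1k\sum_{i=1}^k f_i(x)+h(x),
\]
where $h$ is a convex regularizer and each loss $f_i$ is continuously differentiable on $\Omega:=\dom h$. A neighboring dataset $\{f_i'\}$ is a family of the same kind with $f_i'=f_i$ for all but one index $i^*$.

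\head{Common notation} Fix an order $\alpha>1$, a noise scale $\sigma>0$, a stepsize $\lam>0$, a clipping norm $C>0$, and a batch size $b$ dividing $k$. There are $T\ge1$ iterations, and we set $\ell:=k/b$ and $E:=\lfloor T/\ell\rfloor$. The vectors $N,N_1,N_2,\ldots$ are independent with law $\mathcal N(0,\sigma^2I)$. We write $\Clip_C$ for the Euclidean projection onto $\{x:\|x\|\le C\}$, and
\[
P(z):=\argmin_{x\in\rn}\left\{\lam h(x)+\tfrac12\|x-z\|^2\right\}
\]
for the proximal operator. It maps $\rn$ into $\Omega$ and is nonexpansive \cite[Theorem 6.42]{Beck17}.

The R\'enyi divergence is $D_\alpha(\mu\|\nu):=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha\,d\nu$ if $\mu\ll\nu$, and $\infty$ otherwise. For random variables it refers to their laws. A \emph{randomized operator} $K$ is a Markov kernel, and $K(W)$ is its output on input $W$, drawn with fresh randomness. We need two facts from \cite{Mir17}; see also \cite[Theorem 2.2]{AC23}. The first is the Gaussian formula
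\begin{equation}\label{eq:gauss}
D_\alpha(x+N\,\|\,y+N)=\frac{\alpha\|x-y\|^2}{2\sigma^2}.
\end{equation}
The second is the composition rule, with the first output discarded: for random variables $W,W'$ and randomized operators $K,K'$,
\begin{equation}\label{eq:comp}
D_\alpha(K(W)\,\|\,K'(W'))\le D_\alpha(W\|W')+\sup_z D_\alpha(K(z)\,\|\,K'(z)).
\end{equation}
The case $K=K'$ is the post-processing inequality.

\head{DP-SGD variant} The batches $B_1,\ldots,B_\ell$ split $\{1,\ldots,k\}$ into consecutive groups of size $b$, and $B_{t+\ell}=B_t$. Starting from $X_0\in\Omega$, the algorithm computes
\begin{equation}\label{eq:alg}
X_t=P\Big(X_{t-1}-\frac\lam b\sum_{i\in B_t}\Clip_C(\nabla f_i(X_{t-1}))+N_t\Big),\qquad t=1,\ldots,T,
\end{equation}
and releases $X_T$. The run on $\{f_i'\}$ from the same $X_0$ is denoted by $\{X_t'\}$.

\subsection{Outline of approach}

The standard PABI argument asks how close two runs are after their first few steps. This is a question about two unknown distributions, which is why it calls for transport or couplings.

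\head{Our approach} We ask instead how well the \emph{last} few steps hide their input. This question involves only two input points. Call a randomized operator $K$ on $\rn$ \emph{$v$-noisy}, where $v>0$, if it hides its input as well as Gaussian noise of variance $v$ does:
\begin{equation}\label{eq:noisy}
D_\alpha(K(x)\,\|\,K(y))\le\frac{\alpha\|x-y\|^2}{2v}\qquad\forall x,y\in\rn.
\end{equation}
Placing an $L$-Lipschitz map in front of $K$ divides $v$ by $L^2$. Placing Gaussian noise in front of $K$ adds $\sigma^2$ to $v$, by one application of \eqref{eq:comp}. So the $\ell$ steps from one use of record $i^*$ to the next have effective variance
\[
\sigma^2\big(1+L^{-2}+\cdots+L^{-2(\ell-1)}\big).
\]
Composing over the uses of that record gives the theorem.

\subsection{Related work}

We review the existing proofs and then identify what ours borrows from them.

\head{Convex setting} Feldman, Mironov, Talwar, and Thakurta \cite{FMTT18} proved PABI with the shifted R\'enyi divergence, an infimum of divergences over a Wasserstein ball. Balle, Barthe, Gaboardi, and Geumlek \cite{BBGG19} recast the argument with explicit couplings and tracked Lipschitz constants. Bok, Su, and Altschuler \cite{BSA24} used a process that interpolates between the two runs. They obtained $f$-DP bounds, including bounds for cyclic batches.

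\head{Nonconvex setting} The proof in \cite{KR24} extends the shifted divergence calculus to expansive maps. The simplest earlier route we know to its central estimate is that of Altschuler and Chewi \cite[Theorem 3.2]{AC23}. They prove a shifted composition rule, build an auxiliary process, bound its distance to one run and its divergence from the other, and optimize the shifts. Recent work \cite{Ped26} follows the same plan.

\head{Non-specialized analyses} With disjoint batches, plain composition costs one Gaussian mechanism per dataset pass; see, e.g., \cite{CGK24}. This known bound is Theorem~\ref{thm:main}(a) below. We observe that it already implies the clipped half of \cite[Theorem 2.3]{KR24}, so that half needs no Lipschitz analysis.

\head{Summary table} Table~\ref{tab:proofs} lists what each argument requires.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
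\textbf{Source} & \textbf{Tracked by the induction} & \textbf{Main tool} & \textbf{Shift sequence}\\
\midrule
\cite{FMTT18,KR24} & shifted divergence and its shift & shift-reduction and contraction lemmas & optimized\\
\cite{AC23} & auxiliary process, distance, divergence & shifted composition rule & optimized\\
\cite{BSA24} & auxiliary process, distance, tradeoff curve & geometrically aware composition & optimized\\
Here & one scalar $v$ & ordinary composition & none\\
\bottomrule
\end{tabular}
\caption{Proofs of amplification for noisy Lipschitz iterations.}\label{tab:proofs}
\end{table}

\head{Technical nuances} The geometric sum above is not new, as it is essentially the constant of \cite[Theorem 3.2]{AC23}. Our contribution is the backward derivation. The idea of absorbing part of a displacement into the noise is due to \cite{FMTT18}, and unrolling our induction would recover the known optimal shifts. Lemma~\ref{lem:add} for a Gaussian $K$ and the identity map appears in \cite[Example 1]{BBGG19}. The proof of the lemma also parallels Zamir's proof of Stam's inequality \cite{Zam98}, which divides a translation between two independent summands. Condition \eqref{eq:noisy}, imposed for all $\alpha$, is the concentrated geo-privacy of Liang and Yi \cite{LY23}. Finally, Proposition~\ref{prop:lip} is known when $\Omega=\rn$ (see, e.g., \cite{BAJN20}); we prove it in order to cover every convex domain.

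\head{Organization} Section~\ref{sec:bounds} states the results, and Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendices~\ref{app:bounded} and~\ref{app:limits} concern only the bounded-domain bound.

\section{Privacy bounds for DP-SGD}\label{sec:bounds}

We take the following assumptions from \cite{KR24}. The first is in force throughout.
\vspace*{0.5em}
\begin{itemize}
\item[(A1)] The function $h$ is proper, convex, and lower semicontinuous.
\item[(A2)] Each $f_i$ is differentiable on an open set containing $\Omega$, and for some $m,M\ge0$,
\[
-\frac m2\|x-y\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac M2\|x-y\|^2\qquad\forall x,y\in\Omega,\ \forall i.
\]
\end{itemize}
Kong and Ribero also impose (A2) on $\{f_i'\}$, which we will not need.

Since $\Omega$ may have empty interior, let $\Pi$ be the orthogonal projection onto $V:=\operatorname{span}(\Omega-\Omega)$. If $w\perp V$, then $\langle w,\cdot\rangle$ is constant on $\Omega$, and so $P(z+w)=P(z)$. Hence \eqref{eq:alg} can be written as
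\begin{equation}\label{eq:update}
X_t=P(\A_t(X_{t-1})+N_t),\qquad \A_t(x):=\frac1b\sum_{i\in B_t}\Pi\big(x-\lam\Clip_C(\nabla f_i(x))\big).
\end{equation}
Define $\A_t'$ in the same way from $\{f_i'\}$. Then $\A_t=\A_t'$ unless $i^*\in B_t$, and in all cases
\begin{equation}\label{eq:sens}
\|\A_t(x)-\A_t'(x)\|\le s:=\frac{2\lam C}{b}\qquad\forall x\in\Omega.
\end{equation}
Assumption (A2) enters only through the next fact.

\begin{proposition}\label{prop:lip}
Let $G$ be continuously differentiable on $\Omega$, and let $R(p,x):=G(p)-G(x)-\langle\nabla G(x),p-x\rangle$. If $|R(p,x)|\le\frac L2\|p-x\|^2$ for all $p,x\in\Omega$, then $\Pi\nabla G$ is $L$-Lipschitz on $\Omega$.
\end{proposition}

The bounds are expressed through the constants
\begin{equation}\label{eq:const}
\rho:=\frac{\alpha s^2}{2\sigma^2}=2\alpha\Big(\frac{\lam C}{b\sigma}\Big)^2,\qquad
\theta_L(\ell):=\Big(\sum_{j=0}^{\ell-1}L^{-2j}\Big)^{-1},\qquad
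L_\lam:=\sqrt{1+2\lam m+\frac{\lam m^2}{M+m}},
\end{equation}
with $L_\lam=1$ if $m=0$. The last two are the constants of \cite{KR24}, rearranged.

\begin{theorem}\label{thm:main}
For every stepsize $\lam>0$, the following statements hold:
\begin{itemize}
\item[(a)] $D_\alpha(X_T\|X_T')\le\rho\,(1+E)$;
\item[(b)] if (A2) holds and
\begin{equation}\label{eq:noclip}
\max_i\|\nabla f_i(X_1)\|\le C\quad\text{almost surely},
\end{equation}
then $D_\alpha(X_T\|X_T')\le\rho\,[1+E\,\theta_L(\ell)]$, where $L:=\max\{1+\lam m,\ \lam M-1\}$.
\end{itemize}
\end{theorem}

\begin{corollary}[{\cite[Theorem 2.3]{KR24}}]\label{cor:KR}
Assume (A1) and (A2). If $\lam\le1/[2(m+M)]$, then
\[
D_\alpha(X_T\|X_T')\le4\alpha\Big(\frac{\lam C}{b\sigma}\Big)^2\big[1+E\,\theta_{\sqrt2L_\lam}(\ell)\big].
\]
If $\lam\le1/(m+M)$ and, almost surely, $\|\nabla f_i(X_t)\|\le C$ and $\|\nabla f_i(X_t')\|\le C$ for all $i$ and all $1\le t\le T$, then
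\[
D_\alpha(X_T\|X_T')\le4\alpha\Big(\frac{\lam C}{b\sigma}\Big)^2\big[1+E\,\theta_{L_\lam}(\ell)\big].
\]
\end{corollary}

We also treat the companion bound for bounded domains.

\begin{theorem}\label{thm:bounded}
Assume (A1) and (A2), let $\lam\le1/[2(m+M)]$, and let $\Omega$ have diameter $d_h<\infty$. Suppose that either (i) condition \eqref{eq:noclip} holds, or (ii) $\ell\ge2$ and $\Omega$ has nonempty interior. Then
\begin{equation}\label{eq:bounded}
D_\alpha(X_T\|X_T')\le\frac{\alpha}{2\sigma^2}\Big(L_\lam d_h+\frac{2\lam C}{b}\Big)^2.
\end{equation}
\end{theorem}

In \cite[Theorem 2.2]{KR24}, the bound \eqref{eq:bounded} is stated without (i) or (ii). The proof there uses $L_\lam$ as a Lipschitz constant of the clipped update, although that constant is derived only for the unclipped one. The unrestricted statement is false: Appendix~\ref{app:limits} shows that neither half of (ii) can be dropped. This does not affect Corollary~\ref{cor:KR}.

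\begin{thebibliography}{99}
\bibitem{ACGM16} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.
\bibitem{AC23} J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
\bibitem{BBGG19} B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019.
\bibitem{Beck17} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BAJN20} G. O. Berger, P.-A. Absil, R. M. Jungers, and Y. Nesterov. On the quality of first-order approximation of functions with H\"older continuous gradient. \emph{J. Optim. Theory Appl.}, 2020.
\bibitem{BSA24} J. Bok, W. Su, and J. M. Altschuler. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.
\bibitem{CGK24} L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, and C. Zhang. Scalable DP-SGD: Shuffling vs.\ Poisson subsampling. In \emph{NeurIPS}, 2024.
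\bibitem{vEH14} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{FMTT18} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.
\bibitem{KR24} W. Kong and M. Ribero. Privacy of the last iterate in cyclically-traversed DP-SGD on nonconvex composite losses. arXiv:2407.05237, 2024.
\bibitem{LY23} Y. Liang and K. Yi. Concentrated geo-privacy. In \emph{ACM CCS}, 2023.
\bibitem{Mir17} I. Mironov. R\'enyi differential privacy. In \emph{IEEE CSF}, 2017.
\bibitem{Ped26} F. Pedrotti. Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259, 2026.
\bibitem{Zam98} R. Zamir. A proof of the Fisher information inequality via a data processing argument. \emph{IEEE Trans. Inform. Theory}, 1998.
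\end{thebibliography}

\appendix

\section{Derivation of main results}\label{app:main}

We prove one lemma about randomized operators, then Proposition~\ref{prop:lip}, and then the RDP bounds.

\subsection{General operator analysis}

\begin{lemma}\label{lem:add}
If $K$ is $v$-noisy and $\psi:\rn\to\rn$ is $L$-Lipschitz with $L>0$, then $x\mapsto K(\psi(x+N))$ is $(\sigma^2+v/L^2)$-noisy.
\end{lemma}

\begin{proof}
By definition, $H:=K\circ\psi$ is $w$-noisy with $w:=v/L^2$. Given $x$ and $y$, write $x-y=(\sigma^2+w)u$, so that
\[
x+N=(y+\sigma^2u+N)+wu.
\]
Apply \eqref{eq:comp} to the inputs $y+\sigma^2u+N$ and $y+N$ and the operators $H(\,\cdot+wu)$ and $H$. By \eqref{eq:gauss} and \eqref{eq:noisy},
\[
D_\alpha\big(H(x+N)\,\|\,H(y+N)\big)\le\frac{\alpha\|\sigma^2u\|^2}{2\sigma^2}+\frac{\alpha\|wu\|^2}{2w}=\frac{\alpha\|x-y\|^2}{2(\sigma^2+w)}.\qedhere
\]
\end{proof}

\subsection{SGD operator analysis}

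\subsubsection{Proof of Proposition~\ref{prop:lip}}

\begin{proof}
Let $x,y\in\Omega$ be distinct. Suppose first that $\Omega$ contains the closed ball in $x+V$ with diameter $[x,y]$, and let $[p,q]$ be any diameter of that ball. Then $\|p-x\|^2+\|p-y\|^2=\|x-y\|^2$, and likewise for $q$. Hence
\[
\langle\nabla G(x)-\nabla G(y),p-q\rangle=R(p,y)-R(p,x)+R(q,x)-R(q,y)\le L\|x-y\|^2.
\]
Since $p-q$ is an arbitrary vector in $V$ of length $\|x-y\|$, we get $\|\Pi\nabla G(x)-\Pi\nabla G(y)\|\le L\|x-y\|$.

By compactness, any segment in the relative interior of $\Omega$ splits into finitely many segments of this kind. So the inequality holds on the relative interior, and by continuity on $\Omega$.
\end{proof}

\subsection{RDP bounds}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Start a new block of iterations at each $t\le T$ with $i^*\in B_t$. The two runs coincide before the first block. There are at most $E+1$ blocks, and all but possibly the last have length $\ell$.

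Fix a block $t,\ldots,r$. Put $\psi_j:=\A_j\circ P$ and define, going backward,
\[
K_r(x):=P(x+N_r),\qquad K_j(x):=K_{j+1}\big(\psi_{j+1}(x+N_j)\big)\quad(t\le j<r).
\]
Since $\A_j=\A_j'$ for $t<j\le r$, the update \eqref{eq:update} gives $X_r=K_t(\A_t(X_{t-1}))$ and $X_r'=K_t(\A_t'(X_{t-1}'))$. If $K_t$ is $v$-noisy, then \eqref{eq:comp} and \eqref{eq:sens} yield
\begin{equation}\label{eq:block}
D_\alpha(X_r\|X_r')\le D_\alpha(X_{t-1}\|X_{t-1}')+\frac{\alpha s^2}{2v}.
\end{equation}

(a) Each $K_j(x)$ is a post-processing of $x+N_j$, so $K_j$ is $\sigma^2$-noisy. Thus every block adds at most $\rho$ in \eqref{eq:block}.

(b) The set $\{z:\max_i\|\nabla f_i(P(z))\|\le C\}$ is closed. By \eqref{eq:noclip} it contains the Gaussian vector $\A_1(X_0)+N_1$ almost surely, so it is all of $\rn$. Hence no clipping occurs in $\psi_j$, which is therefore an average of maps $(\Pi\nabla G_i)\circ P$ with $G_i:=\frac12\|\cdot\|^2-\lam f_i$. By (A2), the remainder $R(p,x)$ of $G_i$ lies between $\frac{1-\lam M}{2}\|p-x\|^2$ and $\frac{1+\lam m}{2}\|p-x\|^2$. So $\psi_j$ is $L$-Lipschitz by Proposition~\ref{prop:lip}.

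In a block of length $\ell$, start from the $\sigma^2$-noisy operator $K_r$ and apply Lemma~\ref{lem:add} $\ell-1$ times. This shows that $K_t$ is $v$-noisy with
\[
v=\sigma^2\big(1+L^{-2}+\cdots+L^{-2(\ell-1)}\big)=\frac{\sigma^2}{\theta_L(\ell)}.
\]
So each of the at most $E$ blocks before the last adds at most $\rho\,\theta_L(\ell)$ in \eqref{eq:block}. The last block adds at most $\rho$, as in (a).
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:KR}}

\begin{proof}
The prefactor in both bounds is $2\rho$. Since $L_\lam\ge1$, we have $\theta_{\sqrt2L_\lam}(\ell)\ge(\sum_{j\ge0}2^{-j})^{-1}=\frac12$, so Theorem~\ref{thm:main}(a) gives the first bound. If $\lam\le1/(m+M)$, then $L=1+\lam m\le L_\lam$ by \eqref{eq:const}. As $\theta_L(\ell)$ is nondecreasing in $L$, Theorem~\ref{thm:main}(b) gives the second.
\end{proof}

\section{Bounded domains}\label{app:bounded}

This appendix proves Theorem~\ref{thm:bounded} by looking only at the last one or two iterations.

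\begin{proof}
For $T=1$, use \eqref{eq:gauss}, \eqref{eq:sens}, and post-processing. Now let $T\ge2$. For any $t<T$, rule \eqref{eq:comp} with $W=W'=(X_t,X_t')$ reduces the claim to runs restarted at time $t$ from fixed points $x,y\in\Omega$. If $t\ge1$, these points may be taken in the range of $P$.

Suppose that $\A_T$ is $L_\lam$-Lipschitz on the range of $P$, and restart at time $T-1$. Then $\|\A_T(x)-\A_T'(y)\|\le L_\lam d_h+s$, and \eqref{eq:bounded} follows from \eqref{eq:gauss} and post-processing. This settles case (i), where the proof of Theorem~\ref{thm:main}(b) gives the Lipschitz constant $1+\lam m\le L_\lam$.

In case (ii) we have $\Pi=I$. Projections onto closed convex sets are firmly nonexpansive \cite[Theorem 6.42]{Beck17}, which means that $S:=2\Clip_C-I$ is nonexpansive. Write
\[
x-\lam\Clip_C(\nabla f_i(x))=\Big[x-\frac\lam2\nabla f_i(x)\Big]-\frac\lam2S(\nabla f_i(x)).
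\]
Proposition~\ref{prop:lip}, applied to $\frac12\|\cdot\|^2-\frac\lam2f_i$ and to $f_i$, shows that every $\A_t$ is Lipschitz on $\Omega$ with constant $1+\frac\lam2(m+\max\{m,M\})$. If $m\ge M$, this equals $1+\lam m\le L_\lam$, and the previous paragraph applies. Otherwise it is at most $5/4$.

In that case, restart at time $T-2$. Let $s_t:=s$ if $i^*\in B_t$ and $s_t:=0$ otherwise. The vector $g:=\A_{T-1}(x)-\A_{T-1}'(y)$ has norm at most $\frac54d_h+s_{T-1}$. Apply \eqref{eq:comp} with $W':=\A_{T-1}'(y)+N_{T-1}$, $W:=W'+\frac35g$, and
\[
K(z):=P\big(\A_T(P(z+\tfrac25g))+N_T\big),\qquad K'(z):=P\big(\A_T'(P(z))+N_T\big).
\]
The divergence of the restarted runs is then at most $\alpha/(2\sigma^2)$ times
\[
\big(\tfrac35\|g\|\big)^2+\big(\tfrac12\|g\|+s_T\big)^2\le\big(\tfrac45\|g\|+s_T\big)^2\le(d_h+s_{T-1}+s_T)^2.
\]
Finally, $s_{T-1}+s_T\le s$ because $\ell\ge2$, and $L_\lam\ge1$.
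\end{proof}

\section{Limitations of the bounded-domain bound}\label{app:limits}

Fix any $\alpha>1$. We give two examples that satisfy all hypotheses of \cite[Theorem 2.2]{KR24} and violate \eqref{eq:bounded}. Both have $n=2$, $\sigma=1$, $X_0=0$, $m=0$, and $d_h=2$, so the right-hand side of \eqref{eq:bounded} is $\frac\alpha2(2+s)^2$. In both, $\Omega$ is the closed unit ball of $V$, and $\lam h(x)=-\sqrt{1-\|x\|^2}$ on $\Omega$. Thus $P$ maps $V$ bijectively onto its open unit ball, with inverse
\[
P^{-1}(x)=x+\frac{x}{\sqrt{1-\|x\|^2}}.
\]

\vspace*{0.5em}
\noindent\textit{Full batches}. Let $V=\R^2$, $k=b=3$, $T=2$, and $\lam=1/2$, so that $\ell=1$ and $s=C/3$. Take unit vectors $a_1,a_2,a_3$ with pairwise inner products $-1/2$, and a unit vector $u\perp a_3$. Set
\[
f_1(x)=-C\langle a_1,x\rangle,\qquad f_1'=-f_1,\qquad f_{2,3}(x)=\tfrac12\langle a_2,x\rangle^2\pm2C\langle u,x\rangle.
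\]
Both datasets satisfy (A2) with $M=1$. Let $C\to\infty$. Uniformly for bounded $y$, we have $\Clip_C(y\pm2Cu)=\pm Cu+\frac12\langle a_3,y\rangle a_3+O(1/C)$. Hence, on $\Omega$,
\[
\A_t(x)=x+\tfrac s2a_1+\tfrac1{12}\langle a_2,x\rangle a_3+O(1/s),\qquad \A_t(0)=\tfrac s2a_1,\qquad \A_t'(x)=-\A_t(-x).
\]
In particular, $\langle a_1,\A_2(a_1)\rangle=\frac s2+1+\frac1{48}+O(1/s)$.

Put $Y:=\langle a_1,\A_2(X_1)\rangle$ and $\mu:=\frac s2+1+\frac1{50}$. We have $X_1=P(\frac s2a_1+N_1)$, and $P(z)-z/\|z\|\to0$ as $\|z\|\to\infty$. So there is $c>0$ such that, for large $s$, we have $Y\ge\mu$ whenever $\|N_1\|\le cs$. The latter event fails with probability $e^{-c^2s^2/2}$, and $Y\ge\mu-3$ holds always.

Now $Z:=\langle a_1,P^{-1}(X_2)\rangle$ is $Y$ plus an independent standard Gaussian. By symmetry, its counterpart $Z'$ has the law of $-Z$. Let $Q$ be the standard Gaussian tail function and $\tau:=(2\alpha-1)\mu$. For large $s$,
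\begin{align*}
p&:=\Pr(Z\ge\tau)\ge\tfrac12Q(2(\alpha-1)\mu),\\
p'&:=\Pr(Z'\ge\tau)\le Q(2\alpha\mu)+e^{-c^2s^2/2}Q(2\alpha\mu-3)\le2Q(2\alpha\mu).
\end{align*}
Post-processing and the estimate $\log Q(x)=-x^2/2+O(\log x)$ give
\[
D_\alpha(X_2\|X_2')\ge\frac{\alpha}{\alpha-1}\log p-\log p'\ge2\alpha\mu^2-O(\log s)=\frac\alpha2(2.04+s)^2-O(\log s).
\]
This exceeds $\frac\alpha2(2+s)^2$ for large $s$.

\vspace*{1em}
\noindent\textit{Domains with empty interior}. Let $V=\R\times\{0\}$, identified with $\R$, and let $\ell\ge1$ be arbitrary. Take $\lam=1$, $T=5\ell^2$, and $b=C=2j+1$ for an integer $j$ chosen below. Then $s=2$, and the claimed bound is $8\alpha$.

Given $r>0$, choose a smooth compactly supported $\eta:\R\to\R$ with $\eta(x)=x-P^{-1}(x)$ on $P([-r,r])$. Take $j>\max|\eta|$ and $\kappa:=b\eta/j$, so that $|\kappa|<C$. Define smooth positive functions $\omega_\pm$ by
\[
\frac{C^2}{\sqrt{C^2+\omega_\pm^2}}=\frac{C\pm\kappa}2.
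\]
The two losses $\pm Cx_1+x_2\,\omega_\pm(x_1)$ are linear on $\Omega$, so they satisfy (A2) with $m=0$ and $M=1/2$. On $\Omega$, the first coordinates of their clipped gradients add up to $\kappa(x_1)$.

Fill each batch with $j$ copies of this pair and one more loss. The extra loss is zero except in $B_1$, where it is $-Cx_1$ in one dataset and $Cx_1$ in the other. The updates of the two runs are then $x\mapsto x-\eta(x)\pm\mathbf 1\{B_t=B_1\}$.

Until they leave $[-r,r]$, the sequences $P^{-1}(X_t)$ and $P^{-1}(X_t')$ are therefore standard Gaussian random walks with an added step of $+1$ or $-1$, respectively, once per pass. As $r\to\infty$, their laws at time $T$ converge in total variation to $\mathcal N(\pm5\ell,5\ell^2)$. These limits have divergence $10\alpha$. Since $D_\alpha$ is jointly lower semicontinuous under convergence in total variation \cite{vEH14}, we get $D_\alpha(X_T\|X_T')>8\alpha$ for large $r$.

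\end{document}
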